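\documentclass[preprint,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Failure waves in multi-machine maintenance with imperfect interventions: an unbounded loss for index policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that index policies admit no constant-factor guarantee in the imperfect maintenance model of Ruiz-Hern\'andez, Pinar-P\'erez and Delgado-G\'omez, even for large fleets of identical machines. For every truncated geometric repair law, however close to perfect, we construct an indexable machine with four states of wear, non-decreasing costs and certain failure in the last state. Suppose that the crew falls short of the workload by a small relative amount of order $\kappa$, and that interventions and light wear cost at most $\kappa$. In a large fleet, the optimal cost per machine is then of order $\kappa$, whereas for a fixed cost of the last state Whittle's policy has a cost of exact order $1/\ln(1/\kappa)$. If the last state costs $\kappa^{-2}$, the lower bound extends to every policy that ranks machines by a fixed function of their state and breaks ties at random. The results hold for the long-run average cost and for discount factors sufficiently close to one, with constants that depend on the repair law.
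\end{abstract}

\end{frontmatter}

\section{Introduction}

A maintenance crew is usually much smaller than the fleet it serves, so worn machines sometimes have to wait. When interventions are imperfect, waiting also affects the future workload. A machine that deteriorates while it waits may leave the workshop still in need of attention.

Ruiz-Hern\'andez, Pinar-P\'erez and Delgado-G\'omez \cite{RPD} model this situation as a restless bandit problem. Their machines deteriorate one state at a time, are renewed upon failure without using the preventive crew, and move to a random earlier state when maintained. They propose an index policy, motivated by the asymptotic optimality of such policies in large systems. In their small instances with failures it is never more than $3.5\%$ from optimal. It is natural to ask whether the monotone structure of the model yields a general guarantee, for their index or for a better one.

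In this article we show that it does not. We fix any repair law of the truncated geometric family used in \cite{RPD}, and construct an indexable machine with four states, the last of which fails with certainty. Let $\kappa$ measure the shortfall of the crew. Assume that $\kappa$ is small, that interventions and light wear cost at most $\kappa$, that the $N$ machines are identical with $N\kappa^2/\ln N$ large, and that the discount factor is close to one. Assumption~\ref{ass:regime} states these conditions precisely. We prove the following.
\begin{enumerate}[i)]
\item The optimal cost per machine is of order $\kappa$ (Theorem~\ref{th:opt}).
\item For a fixed, sufficiently large cost of the last state, Whittle's policy and the index policy of \cite{RPD} have costs of exact order $1/\ln(1/\kappa)$ (Theorem~\ref{th:whittle}).
\item If the last state costs $\kappa^{-2}$, every policy based on a fixed index of the state, with random tie-breaking, has a cost of order at least $1/\ln(1/\kappa)$ (Theorem~\ref{th:all}).
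\end{enumerate}
Thus the best index policy can lose an arbitrarily large factor, and the loss persists as the fleet and the crew grow in proportion. For one fixed machine and suitable crew sizes, Whittle's policy loses a factor of order $\sqrt N/(\ln N)^{3/2}$ (Corollary~\ref{cor:main}).

The cause is a backlog that feeds itself. Waiting machines generate rework slightly faster than failures remove them from the queue. A small backlog therefore grows until a wave of failures renews part of the fleet. The crew is then underused for a while, that capacity is lost, and the backlog forms again.

\section{Literature Review}

Whittle \cite{Whittle} introduced the index policy for restless bandits. Glazebrook et al.\ \cite{GMA,GRK} developed it for machine maintenance, and \cite{RPD} extended that work to interventions with uncertain outcome. Demirci et al.\ \cite{DAH} apply it to capacitated condition-based maintenance. On the negative side, Guha et al.\ \cite{GMS} show that Whittle's policy can be arbitrarily poor when repairs last several periods and cannot be interrupted. That obstacle is absent here, since every intervention takes one period.

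The closest work concerns large populations of general bandits. Weber and Weiss \cite{WW} proved that Whittle's policy is asymptotically optimal if its fluid limit has a globally attracting equilibrium. They also gave a counterexample showing that indexability alone is not enough. Verloop \cite{Verloop} extended the positive result to other priority policies. Gast et al.\ \cite{GGY} obtained exponential convergence rates and found limit cycles in randomly generated instances. Ghosh et al.\ \cite{GNJT} give further indexable instances on which Whittle's policy performs poorly. Hong et al.\ \cite{Hong23} simulate an eight-state example in which a priority policy earns almost nothing, and in \cite{Hong23,Hong24} they construct asymptotically optimal policies that need no attractor.

It is therefore known that index policies can fail for general bandits. To our knowledge, such a failure had not been established in a monotone maintenance model with one-period interventions. Our example also determines the exact order of the loss in the finite stochastic system, and gives a lower bound for all indices at once.

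Related feedback effects are known in queueing. Dong et al.\ \cite{DFY} show that service slowdowns caused by congestion can make a many-server queue bistable, and Perry and Whitt \cite{PW} exhibit oscillations induced by an overload control. We borrow three techniques. The indexability proof follows the marginal workload approach of Ni\~no-Mora \cite{NM}. Our comparison policy is a variant of the virtual-advice policy of \cite{Hong23}. The use of noise to escape an unstable equilibrium is familiar from stochastic approximation \cite{Pemantle}.

Section~\ref{sec:model} describes the example and Section~\ref{sec:index} proves its indexability. Section~\ref{sec:backlog} analyses the backlog, Section~\ref{sec:sub} derives the cost bounds, and Section~\ref{sec:conc} concludes.

\section{A Four-State Maintenance Problem with Imperfect Interventions}\label{sec:model}

There are $N$ identical machines and $R\geq1$ repairmen. Each machine has a state of wear in $\{0,1,2,3\}$, and all start in state $0$. In each period the manager observes the states and maintains at most $R$ machines, chosen among those not in state $0$. The other machines operate. Given these decisions, the machines move independently.

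\subsection{Mathematical Formulation}

Fix $\theta\in(0,1)$. An intervention in state $i$ leads to state $i'<i$ with probability proportional to $\theta^{i'}$. This is the repair law of \cite[Section~6]{RPD}, with $\theta=e^{-\nu}$. Put
\[
b=\frac{\theta}{1+\theta},\quad r=\frac{\theta^2}{1+\theta+\theta^2},\quad p=\frac1{20},\quad \rho=rp,\quad q=\rho\Big(1-\frac b4\Big).
\]
Thus $b<1/2$, $r<1/3$ and $0<q<\rho<1/60$. The transition matrices under operation (rows $0$ to $3$) and intervention (rows $1$ to $3$) are
\begin{gather*}
P^0=\begin{pmatrix}1-a&a&0&0\\0&1-a&a&0\\q&0&1-p-q&p\\1&0&0&0\end{pmatrix},\\
P^1=\begin{pmatrix}1&0&0&0\\1-b&b&0&0\\(1-r)(1-b)&(1-r)b&r&0\end{pmatrix}.
\end{gather*}
The parameter $a$ is chosen by means of the polynomial
\[
\chi(z)=(z-1+2a)\big(z^2-(1-q)z-\rho\big)+a(az+b\rho).
\]

\begin{lemma}\label{lem:roots}
For all sufficiently small $a>0$, the polynomial $\chi$ has real roots $\zeta,\lambda,\mu$ with $-1<\zeta<0$ and $1<\lambda<\mu<1.01$, and $a\leq\min\{b,(\mu-1)/10\}$.
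\end{lemma}

\begin{proof}
We have $0<\rho-q<1/480$. Hence the quadratic factor is positive at $-1$ and $1.01$, and negative at $0$ and $1$. For $a=0$, therefore, $\chi$ has three simple roots: one in $(-1,0)$, one equal to $1$, and one in $(1,1.01)$. For small $a$ they remain real and move continuously. For $a>0$,
\[
(1-\zeta)(1-\lambda)(1-\mu)=\chi(1)=a(a+b\rho/2)>0,
\]
which gives $\lambda>1$.
\end{proof}

We fix such an $a$, so that all transition probabilities depend only on $\theta$. Notice that $a<1/1000$. We write
\[
\ell=2-b+a,\qquad D=a+2q-(2-b)\rho=a+b\rho/2,\qquad D'=2+a+r(2-b).
\]
Then $1<\ell\leq2$, $0<D<1$ and $2<D'<3$.

An intervention costs $C$. The expected costs of operating for one period, failures included, are
\[
\big(K(0),K(1),K(2),K(3)\big)=(0,k,1,\Lambda).
\]
For a policy $\pi$ and a discount factor $\beta$, let $V^\pi$ be the expected total discounted cost multiplied by $(1-\beta)/N$. Let $V^*$ be its minimum over all policies.

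A machine that is maintained as soon as it reaches state $2$ needs one intervention every $\ell/a$ periods on average. Serving the whole fleet in this way takes $aN/\ell$ repairmen. We measure the shortfall of the crew by
\[
\kappa=\frac{aN}{R}-\ell .
\]

\begin{assumption}\label{ass:regime}
For positive constants $\kappa_0,\Lambda_0,M$ that depend only on $\theta$,
\begin{gather*}
0<\kappa\leq\kappa_0,\qquad N\kappa^2\geq M\ln N,\qquad 1-\kappa/\Lambda\leq\beta<1,\\
0\leq k\leq\kappa,\qquad 0\leq C\leq\kappa,\qquad \Lambda_0\leq\Lambda\leq\kappa^{-2}.
\end{gather*}
\end{assumption}

This assumption is in force throughout. The letter $c$ denotes a positive constant that may change from line to line. Both $c$ and the constants in $O(\cdot)$ depend only on $\theta$. Section~\ref{sec:backlog} introduces a small constant $\eta$. We choose first $\eta$ small, then $\Lambda_0$ large, then $\kappa_0$ small, and finally $M$ large. In particular $\kappa\leq\eta$, $\Lambda_0\leq\kappa^{-2}\leq N$ and $a/3\leq R/N\leq a$.

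\begin{definition}[\textbf{Priority Rules}]
A priority rule is given by any function $I:\{1,2,3\}\to\mathbb R$. In each period it maintains machines of positive index, in decreasing order of index, until these machines or the repairmen are exhausted. Ties between machines are broken uniformly at random. The rule is \emph{regular} if $I(2)>\max\{I(1),0\}$. It is \emph{wear-first} if, in addition, $I(3)>I(2)$.
\end{definition}

The function $I$ may depend on all the data, including $N$ and $R$. The index, na\"ive and threshold policies of \cite{RPD} are priority rules.

\medskip\noindent\textbf{Comment}

The deterioration probabilities $a,a,p$ and the failure probabilities $0,0,q,1$ are non-decreasing, and large repair errors are less likely than small ones. These are Assumptions~4 and~5 of \cite{RPD}. An intervention misses state $0$ with probability less than $\theta$, so the approximation in their Assumption~2 can be made as accurate as desired. Their Assumption~3 takes the state space to be $\mathbb N$. We instead end it at a state of certain failure, a device they mention in their Section~5.

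As $\beta\uparrow1$, the value $V^*$ and the cost of each priority rule converge to the corresponding long-run average costs per machine \cite{Puterman}. Our cost bounds are uniform in $\beta$, so they also hold for that criterion.

\section{Indices and Indexability Analysis}\label{sec:index}

Consider a single machine that pays an extra charge $W$ per intervention. It is \emph{indexable} if the set of states where operation is optimal increases with $W$. The Whittle index $W(i)$ is then the least charge at which operation is optimal in state $i$.

Two further indices appear in \cite{RPD}. Let $Y_t$ be the state of a machine that is always operated, and put
\[
\Gamma(i)=\inf_{\tau\geq1}\frac{E\big[\sum_{t<\tau}\beta^tK(Y_t)\mid Y_0=i\big]}{E\big[\sum_{t<\tau}\beta^t\mid Y_0=i\big]},
\]
where $\tau$ ranges over stopping times. Since $C$ is constant, the Gittins index for operation defined in \cite{RPD} is $G(i)=\Gamma(i)/(1-\beta)-C$. The index in their Theorem~2 is
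\begin{equation}\label{eq:theirs}
\widetilde W(i)=E\Big[\sum_{t<\tau_i}\beta^t\big(\Gamma(i)-K(Y_t)\big)\Big]-C,
\end{equation}
where $Y_0$ has law $P^1(i,\cdot)$ and $\tau_i$ is the first time that $Y_t=i$. We treat $W$ and $\widetilde W$ separately and do not assume that they agree.

\begin{theorem}[\textbf{Indexability and Indices}]\label{th:index}
Under Assumption~\ref{ass:regime}:
\begin{enumerate}[a)]
\item The machine is indexable, and its Whittle index defines a wear-first rule.
\item The index $\widetilde W$ defines a wear-first rule.
\item If $k>0$, then $G$ is strictly increasing, as required by Assumption~6 of \cite{RPD}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\omega=W+C$. For $j=1,\ldots,4$, let $S_j$ be the policy that intervenes in the states $i\geq j$. Let $\Delta^j_i(\omega)$ be the cost of intervening in state $i$ minus the cost of operating there, when $S_j$ is followed afterwards. This is an affine function of $(\omega,k,\Lambda)$. For $j\leq3$ the cost $\Lambda$ enters only through a term $-\Lambda$ in $\Delta^j_3$. State $0$ is reachable from every state under every $S_j$, so the coefficients converge to their average-cost counterparts as $\beta\uparrow1$.

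Take $\beta=1$ and $k=0$. Write the average cost as $a\phi$, and normalise the relative values by $f_0=0$, so that $f_1=\phi$. With $\sigma=(D\phi-1)/p$, the evaluation equations give
\[
\begin{array}{c|ccc}
 &S_1&S_2&S_3\\\hline
\omega&(1+a)\phi&\ell\phi&\ell\phi+\sigma\\
f_2&(1+b)\phi&2\phi&2\phi\\
f_3&(1+b+r)\phi&(D'-a)\phi&(D'-a)\phi+\sigma\\\hline
\Delta_1&a(1-b)\phi&(1-b)\phi&(1-b)\phi+\sigma\\
\Delta_2&(a+q(1+b)-\rho)\phi-1&D\phi-1&\sigma\\
\Delta_3&(1+a+b+r)\phi-\Lambda&D'\phi-\Lambda&D'\phi+\sigma-\Lambda
\end{array}
\]
Since $q(1+b)>\rho$, every $\Delta^j_i$ in the table has positive slope in $\omega$. Under $S_4$ all slopes equal one. Let $\omega_j$ be the zero of $\Delta^j_j$. Then $\omega_1=0$, $\omega_2=\ell/D>1$, and for $\Lambda\geq\Lambda_0>3/D$,
\[
\Delta^1_2(\omega_1)<0,\qquad\Delta^1_3(\omega_1)<0,\qquad\Delta^2_3(\omega_2)<0 .
\]
These inequalities, the positive slopes and $\omega_2>1$ persist when $k$ and $1-\beta$ are at most $\kappa_0$. They do so uniformly in $\Lambda\geq\Lambda_0$, since raising $\Lambda$ only lowers $\Delta^1_3$ and $\Delta^2_3$.

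At $\omega_j$ the policies $S_j$ and $S_{j+1}$ have the same values, and hence the same differences $\Delta_i$. It follows that $\omega_1<\omega_2<\omega_3$, and that $S_1,\ldots,S_4$ satisfy the optimality equations on the four successive intervals that these points determine. Operation is therefore optimal in state $i$ exactly when $\omega\geq\omega_i$. So $W(i)=\omega_i-C$ and $W(2)>0$, which proves (a).

Let $m$ be the larger of the mean return times to states $2$ and $3$ under $P^0$. For $Y_0=i\in\{2,3\}$, splitting $[0,\tau)$ at the visits to $i$ gives
\[
E\sum_{t<\tau}\beta^t\leq m\,E\sum_{t<\tau}\beta^t\mathbf 1\{Y_t=i\}.
\]
Together with the choice $\tau=1$, this yields
\[
\Gamma(0)=0,\quad(1-\beta)k\leq\Gamma(1)\leq k,\quad 1/m\leq\Gamma(2)\leq1,\quad\Gamma(3)\geq\Lambda/m,
\]
and (c) follows. In \eqref{eq:theirs} we have $\tau_i\geq1$, $Y_t<i$ for $t<\tau_i$, $E\tau_1=1/a$ and $E\tau_2\leq2/a$. Hence
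\[
\widetilde W(1)\leq\kappa/a,\qquad 1/m-2\kappa\leq\widetilde W(2)\leq2/a,\qquad\widetilde W(3)\geq\Lambda/m-2,
\]
which proves (b).
\end{proof}

\section{Evolution of the Maintenance Backlog}\label{sec:backlog}

We count machines in units of $R$. In period $t$, let $RX_i(t)$ machines be in state $i$, of which $Ru_i(t)$ are maintained and $Rn_i(t)$ are operated. The quantities $X_i,u_i,n_i$ lie in $[0,3/a]$. Let $\xi(t+1)$ be $X(t+1)$ minus its conditional mean given the history, including the decisions of period $t$, and put $\xi(0)=0$. Omitting the argument $t$ on the right,
\begin{equation}\label{eq:fleet}
\begin{aligned}
X_1(t+1)&=aX_0+(1-a)n_1+bu_2+b(1-r)u_3+\xi_1(t+1),\\
X_2(t+1)&=an_1+(1-p-q)n_2+ru_3+\xi_2(t+1),\\
X_3(t+1)&=pn_2+\xi_3(t+1).
\end{aligned}
\end{equation}
We call $x_t=n_2(t)$ the \emph{backlog}, with $x_{-1}=0$, and $e_t=1-u_2(t)-u_3(t)$ the \emph{spare capacity}. Put $h_t=u_1(t)$, so that $0\leq h_t\leq e_t\leq1$.

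For a bounded process $f$, write $\av f=(1-\beta)\sum_t\beta^tEf_t$. Then
\begin{equation}\label{eq:cost}
\tfrac a3\av{x+\Lambda n_3}\leq V^\pi\leq\av{x+\Lambda n_3}+\kappa .
\end{equation}

\subsection{A balance equation}

Give the states $0,1,2,3$ the weights $\psi=(2,1,0,-r(2-b))$. The expected change of a machine's weight in one period, plus $a$, equals
\begin{equation}\label{eq:drift}
\begin{array}{c|cccc}
\text{state}&0&1&2&3\\\hline
\text{operation}&0&0&D&D'\\
\text{intervention}& &1+a&\ell&\ell
\end{array}
\end{equation}
This shows that unused capacity must be paid for by operating worn machines.

\begin{lemma}\label{lem:balance}
Under every policy,
\[
\tfrac12\big(\kappa+\av e\big)\leq D\av x+D'\av{n_3}\leq2\big(\kappa+\av e\big).
\]
\end{lemma}

\begin{proof}
Let $J_t=\sum_i\psi_iX_i(t)$. By \eqref{eq:drift} and $aN/R=\ell+\kappa$, the conditional mean of $J_{t+1}-J_t$ is
\[
Dx_t+D'n_3(t)-\kappa-\big(\ell e_t-(1+a)h_t\big).
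\]
The last bracket lies between $e_t/2$ and $2e_t$. The range of $J$ has length at most $9/a$, so summation by parts gives $|\av{J_{t+1}-J_t}|\leq9(1-\beta)/a$. This is at most $\kappa/2$ when $\Lambda_0\geq18/a$.
\end{proof}

\subsection{The backlog under a regular rule}

For the rest of this section the rule is regular. Let $\bar u_i(t)$ be the conditional mean of $u_i(t)$ given $X(t)$, and put $\delta=\eta\kappa$.

\begin{definition}[\textbf{Quiet and Calm Periods}]
Period $t$ is \emph{quiet} if $|\xi_i(t)|\leq\delta$ and $|u_i(t)-\bar u_i(t)|\leq\delta$ for all $i$. It is \emph{calm} if it is quiet and $n_3(t)\leq2\delta$.
\end{definition}

Hoeffding's inequality \cite{Hoeffding} states that a sum of $n$ independent indicators, or of $n$ indicators sampled without replacement, deviates from its mean by more than $d$ with probability at most $2\exp(-2d^2/n)$. For $M$ large it gives
\begin{equation}\label{eq:quiet}
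P(t\text{ is not quiet})\leq14\exp(-2\delta^2R^2/N)\leq N^{-3}.
\end{equation}
The remaining arguments of this section are deterministic, and the constants in $O(\delta)$ do not depend on $\eta$.

A regular rule has $x_te_t=0$. Hence $x_t$ and $e_t$ are the positive and negative parts of
\[
s_t=x_t-e_t=X_2(t)+X_3(t)-1-n_3(t).
\]
Define also $y_t=1+a\kappa-aX_1(t)\leq2$. Apart from the term $a\kappa$, this is the amount by which the crew exceeds the expected flow from state $1$ to state $2$ when no machine in state $1$ is maintained. In \eqref{eq:fleet} we substitute
\[
u_3(t)=px_{t-1}+\xi_3(t)-n_3(t),\qquad aX_0=\ell+\kappa-a(X_1+X_2+X_3).
\]
If $t$ and $t+1$ are calm, we obtain
\begin{align}
s_{t+1}&=(1-q)x_t+\rho x_{t-1}-(y_t-a\kappa)-ah_t+O(\delta),\label{eq:s}\\
y_{t+1}&=(1-2a)(y_t-a\kappa)\notag\\
&\qquad+a\big[ax_t+b\rho x_{t-1}+(b-a)e_t+(1-a)h_t\big]+O(\delta).\label{eq:y}
\end{align}
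The first consequence is that, once the backlog has vanished, spare capacity decays at a geometric rate.

\begin{lemma}\label{lem:spare}
Let $t\geq1$, let $t-1,t,t+1$ be calm, and let $x_t=0$. Then:
\begin{enumerate}[a)]
\item $e_t+x_{t-1}\leq1.05\,y_t+O(\delta)$.
\item If $y_t\geq2a\kappa$, then $x_{t+1}=0$ and $y_t/3\leq y_{t+1}\leq(1-a/4)y_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add $1-2a$ times \eqref{eq:s} to \eqref{eq:y}, both taken at time $t-1$. The terms in $y_{t-1}-a\kappa$ cancel, the coefficient of $h_{t-1}$ becomes $a^2$, and all other coefficients are non-negative. Thus
\[
y_t+(1-2a)s_t\geq(1-2a)(1-q)x_{t-1}-O(\delta).
\]
Since $s_t=-e_t$ and $(1-2a)(1-q)>1/1.05$, part (a) follows.

If $y_t\geq2a\kappa$, then \eqref{eq:s}, \eqref{eq:y} and (a) give
\begin{align*}
s_{t+1}&\leq(1.05\rho-\tfrac12)y_t+O(\delta),\\
y_{t+1}&\geq\tfrac12(1-2a)y_t-O(\delta),\\
y_{t+1}&\leq(1-2a)y_t+\tfrac32a(e_t+x_{t-1})+O(\delta)\leq(1-0.4a)y_t+O(\delta).
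\end{align*}
As $\delta\leq\eta y_t/(2a)$, part (b) holds for $\eta$ small.
\end{proof}

While the backlog is positive, $e_t=h_t=0$. Without their error terms, \eqref{eq:s} and \eqref{eq:y} then define an affine map of $(s_t,x_{t-1},y_t)$ with matrix
\begin{equation}\label{eq:matrix}
\begin{pmatrix}1-q&\rho&-1\\1&0&0\\a^2&ab\rho&1-2a\end{pmatrix}.
\end{equation}
Its characteristic polynomial is $\chi$. The map has a unique fixed point, whose first two coordinates equal $x^*=\kappa/D$. To follow the two expanding directions, define for $z\in\{\lambda,\mu\}$
\begin{gather*}
B_z=\frac1{z-1+2a}>1,\qquad A_z=\frac{\rho(1-abB_z)}z>0,\\
Z^z_t=s_t+A_zx_{t-1}+B_z\Big(\frac{za\kappa}{z-1}-y_t\Big).
\end{gather*}
Notice that $Z^z_t=O(1)$. The equation $\chi(z)=0$ is equivalent to $1-q+A_z-a^2B_z=z$, and we also have $1+(1-2a)B_z=zB_z$. Therefore, if $t$ and $t+1$ are calm, \eqref{eq:s} and \eqref{eq:y} give
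\begin{equation}\label{eq:Z}
Z^z_{t+1}=z(Z^z_t+e_t)-aB_z(b-a)e_t-a\big(1+(1-a)B_z\big)h_t+O(\delta).
\end{equation}
Since $aB_\mu\leq1/10$ and $h_t\leq e_t$, it follows that
\begin{equation}\label{eq:Zmu}
Z^\mu_{t+1}\geq\mu(Z^\mu_t+e_t)-e_t/5-O(\delta)\geq\mu Z^\mu_t-O(\delta).
\end{equation}
This inequality holds whether or not there is a backlog.

Let $L$ be the least integer with $\max\{1/\lambda,|\zeta|,1-a/4\}^L\leq\kappa^2$. It is of order $\ln(1/\kappa)$. The next two lemmas show that a long run of calm periods can begin only in a very particular position.

\begin{lemma}\label{lem:positive}
If $t\geq1$ and periods $t-1,\ldots,t+2L+1$ are calm, then $x_t>0$.
\end{lemma}

\begin{proof}
Let $t\leq j\leq t+L$. Iterating \eqref{eq:Zmu} for $L$ steps from $j+1$ gives
\begin{equation}\label{eq:Zsmall}
Z^\mu_{j+1}\leq\mu^{-L}Z^\mu_{j+1+L}+O(\delta)\leq O(\delta),
\end{equation}
because $\mu^{-L}\leq\kappa^2\leq\delta$.

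Suppose that $x_j=0$ and $y_j<2a\kappa$. Lemma~\ref{lem:spare}(a) gives $e_j\leq2.1a\kappa+O(\delta)$. Since $\mu/(\mu-1)>100$, we also have
\[
Z^\mu_j+e_j\geq B_\mu(100a\kappa-y_j)\geq98a\kappa .
\]
The first inequality in \eqref{eq:Zmu} then gives $Z^\mu_{j+1}\geq97a\kappa-O(\delta)$. For $\eta$ small this contradicts \eqref{eq:Zsmall}. Hence $x_j=0$ implies $y_j\geq2a\kappa$.

If $x_t=0$, we can therefore apply Lemma~\ref{lem:spare}(b) $L$ times. This gives $x_{t+L}=0$ and
\[
2a\kappa\leq y_{t+L}\leq2(1-a/4)^L\leq2\kappa^2,
\]
which is impossible for $\kappa<a$.
\end{proof}

\begin{lemma}\label{lem:line}
If $t\geq1$ and periods $t-1,\ldots,t+3L+1$ are calm, then
\[
x_t-x^*=\zeta(x_{t-1}-x^*)+O(\delta).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:positive}, $x_j>0$ for $t\leq j\leq t+L$. For these $j$, equation \eqref{eq:Z} reads $Z^z_{j+1}=zZ^z_j+O(\delta)$. Hence
\[
|Z^z_t|\leq z^{-L}|Z^z_{t+L}|+O(\delta)=O(\delta),\qquad z=\lambda,\mu .
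\]
The affine functions $Z^\lambda$ and $Z^\mu$ vanish at the fixed point, and their linear parts are left eigenvectors of \eqref{eq:matrix}. So the deviation of $(x_t,x_{t-1},y_t)$ from the fixed point is within $O(\delta)$ of the eigenspace of $\zeta$. On that eigenspace the first coordinate is $\zeta$ times the second.
\end{proof}

\subsection{Failure waves under a wear-first rule}

Now let the rule be wear-first. Call $t$ a \emph{breakdown period} if $n_3(t)>0$, that is, if $X_3(t)>1$. If such a period is quiet, then $px_{t-1}>1-\delta$. Moreover, in every quiet period $j$, equation \eqref{eq:fleet} gives $x_j\geq X_2(j)-1\geq0.9x_{j-1}-2$. A breakdown period $t$ therefore satisfies
\begin{equation}\label{eq:surge}
x_{t-1}\geq19,\qquad x_t\geq15,\qquad x_{t+1}\geq11,\qquad x_{t+2}\geq7,
\end{equation}
where the bound on $x_j$ requires only that periods $t,\ldots,\max\{t,j\}$ are quiet.

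Put $T=4L+4$, so that $T$ is of order $\ln(1/\kappa)$.

\begin{lemma}[\textbf{Recurrence of Breakdowns}]\label{lem:waves}
Under a wear-first rule, for every $t\geq0$, the interval $[t,t+T)$ contains a breakdown period with probability $1-O(1/N)$.
\end{lemma}

\begin{proof}
First, a quiet breakdown period $j$ cannot be followed by $3L+3$ calm periods. Otherwise Lemma~\ref{lem:line} would give
\[
x_{j+2}-x^*=\zeta(x_{j+1}-x^*)+O(\delta).
\]
As $\zeta<0$ and $x^*\leq1$, this contradicts \eqref{eq:surge}.

Let $t_0=\max\{0,t-N^2\}$. By \eqref{eq:quiet}, all periods of $[t_0,t+T)$ are quiet with probability $1-O(1/N)$. Suppose that they are, and that $[t,t+T)$ contains no breakdown period. Then $[t_0,t)$ contains none either, since the last one would be followed by at least $T$ calm periods. By Lemma~\ref{lem:positive}, $x_j>0$ for $t_0<j\leq t+1$. All machines start new, so $x_1=0$, and hence $t_0=t-N^2>0$.

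Let $\tau$ be the number of consecutive periods, starting with $t_0+1$, in which $e_j=n_3(j)=0$. We have shown that $\tau\geq N^2$ on the event under consideration. By Markov's inequality it suffices to prove $E\tau=O(N)$.

Define the bounded affine function of $X(j)$
\[
U_j=X_2(j)+X_3(j)-1+\frac{A_\mu}pX_3(j)+B_\mu\Big(\frac{\mu a\kappa}{\mu-1}-y_j\Big).
\]
Suppose that $e_j=n_3(j)=0$, an event determined by $X(j)$. The calculation leading to \eqref{eq:Z}, with $X_3(j)/p$ in place of $x_{j-1}$, shows that the conditional mean of $U_{j+1}$ is exactly $\mu U_j$.

In such a period $R$ machines are maintained in states $2$ and $3$. Each lands in state $0$ with probability at least $b(1-r)$, and likewise in state $1$. These two outcomes contribute $0$ and $aB_\mu/R$ to $U_{j+1}$. By independence, the conditional variance of $U_{j+1}$ is at least $c/R\geq c/N$. Hence the conditional mean of $U_{j+1}^2$ is at least $U_j^2+c/N$. Since $U$ is bounded, optional stopping gives $E\tau=O(N)$.
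\end{proof}

\section{Suboptimality Assessment}\label{sec:sub}

We shall estimate costs over consecutive blocks of $n\leq T$ periods. Since $\beta^T\geq1-\kappa T\geq1/2$, every non-negative bounded process $f$ satisfies
\begin{equation}\label{eq:blocks}
\frac1{2n}\inf_{t\geq0}E\sum_{j=t}^{t+n-1}f_j\;\leq\;\av f\;\leq\;\frac2n\sup_{t\geq0}E\sum_{j=t}^{t+n-1}f_j .
\end{equation}

\subsection{Cost of the optimal policy}

The waves can be avoided by deciding in advance that a small fraction of the machines will be maintained late.

\begin{theorem}[\textbf{Optimal Cost}]\label{th:opt}
Under Assumption~\ref{ass:regime}, $c\kappa\leq V^*\leq O(\kappa)$.
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:cost} and Lemma~\ref{lem:balance}.

For the upper bound, consider one machine in its stationary regime under $S_2$ or $S_3$. Let $u$ be its probability of being maintained, and $n$ its probability of being operated in state $2$. It is never operated in state $3$, so \eqref{eq:drift} gives
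\[
\ell u+Dn=a .
\]
Under $S_2$ we have $n=0$ and $u=a/\ell$. Under $S_3$ we have $u=pn$ and $u=a/(\ell+D/p)$. Since $2\kappa\leq D/p$, a random initial choice between the two policies achieves $u=a/(\ell+2\kappa)$. The same identity then gives $n=O(\kappa)$, so the expected cost per period is $O(\kappa)$.

Following \cite{Hong23}, attach to each real machine an independent virtual copy of this stationary process. Say that a period \emph{overflows} if more than $R$ copies call for intervention. In a period without overflow, a machine in the same state as its copy takes the action of the copy, and the copy makes the same transition as the machine. In all other cases the machine is operated and the copy moves independently. This policy is feasible, and the copies remain independent and stationary. As $R/N-u\geq c\kappa$, Hoeffding's inequality bounds the probability of overflow in each period by $N^{-3}$.

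Let $d_t$ be the probability that a given machine and its copy differ at time $t$. Neither is ever maintained in state $1$. Hence each of the paths
\[
0\to0\to0,\qquad1\to2\to0,\qquad2\to0\to0,\qquad3\to0\to0
\]
has probability bounded below, whichever actions are taken in states $2$ and $3$. If overflows are ignored for two periods, an equal pair stays equal and an unequal pair becomes equal with probability at least $c$. Consequently $d_{t+2}\leq(1-c)d_t+2N^{-3}$, and so $\av d=O(1-\beta+N^{-3})$.

No machine costs more than $\Lambda$ in one period. Since $\Lambda(1-\beta)\leq\kappa$ and $\Lambda\leq\kappa^{-2}\leq N$, we conclude that
\[
V^*\leq O(\kappa)+\Lambda\big(\av d+N^{-3}\big)=O(\kappa).\qedhere
\]
\end{proof}

\subsection{Cost of the index policy}

\begin{theorem}[\textbf{Cost of Wear-First Rules}]\label{th:whittle}
Under Assumption~\ref{ass:regime}, every wear-first rule $\pi$ satisfies
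\[
\frac c{\ln(1/\kappa)}\leq V^\pi\leq O\Big(\frac\Lambda{\ln(1/\kappa)}\Big).
\]
This applies to Whittle's policy, to the policy with index $\widetilde W$, and to the policy that maintains the most worn machines.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:waves}, $\sum_{j=t+1}^{t+T}EX_3(j)\geq1/2$ for every $t$. Since $EX_3(j)=pEx_{j-1}$, inequality \eqref{eq:blocks} gives $\av x\geq5/T$. The lower bound follows from \eqref{eq:cost}.

For the upper bound, by \eqref{eq:cost} and Lemma~\ref{lem:balance} it suffices to show that $\av e=O(1/\ln(1/\kappa))$. Let $H=\lfloor\frac12\log_3(1/\kappa)\rfloor\leq T$. By \eqref{eq:blocks}, it is enough to prove that the expected sum of $e_j$ over any block of $H$ periods is $O(1)$. We may disregard period $0$. By \eqref{eq:quiet}, we may also assume that the block and its neighbouring periods are quiet.

Whenever $x_j=0$ in the block, \eqref{eq:surge} shows that none of $j-1,j,j+1$ is a breakdown period. These periods are then calm, and Lemma~\ref{lem:spare} applies at $j$.

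Let $j_0$ be the first period of the block with $e_{j_0}>2\sqrt\kappa$. The earlier periods, or all periods if there is no such $j_0$, contribute at most $2H\sqrt\kappa=O(1)$. We have $x_{j_0}=0$, and Lemma~\ref{lem:spare}(a) gives $y_{j_0}\geq\sqrt\kappa$. By induction using Lemma~\ref{lem:spare}(b), every $j\geq j_0$ in the block has $x_j=0$ and
\[
2a\kappa\leq\kappa\leq3^{-(j-j_0)}\sqrt\kappa\leq y_j\leq2(1-a/4)^{j-j_0}.
\]
By Lemma~\ref{lem:spare}(a), these periods contribute at most $1.05\cdot8/a+O(H\delta)=O(1)$.

The final statement follows from Theorem~\ref{th:index}.
\end{proof}

\subsection{Alternative index policies}

A different index might postpone interventions in state $2$, or give less priority to state $3$. The first choice leaves too much capacity unused. The second allows machines to operate in state $3$, which is expensive when $\Lambda$ is large.

\begin{theorem}[\textbf{All Priority Rules}]\label{th:all}
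Under Assumption~\ref{ass:regime} with $\Lambda=\kappa^{-2}$, every priority rule $\pi$ satisfies $V^\pi\geq c/\ln(1/\kappa)$.
\end{theorem}

\begin{proof}
Wear-first rules are covered by Theorem~\ref{th:whittle}. For an occupied state $i$, let $\varphi_i=\bar u_i/X_i$ be the conditional probability that a given machine in that state is maintained. If $i$ and $i'$ are occupied and $I(i)\leq I(i')$, then $\varphi_i\leq\varphi_{i'}$.

\emph{Rules that are not regular.} If $I(2)\leq0$, then $u_2=0$. Otherwise $I(2)\leq I(1)$, so $\varphi_2X_1\leq\bar u_1\leq1$ whenever state $2$ is occupied. For $t\geq1$, equation \eqref{eq:fleet} gives $n_1(t-1)\leq2(X_1(t)+|\xi_1(t)|)$, and hence
\[
X_2(t)\leq2aX_1(t)+x_{t-1}+r+|\xi_1(t)|+|\xi_2(t)| .
\]
Multiply by $\varphi_2$ and use $E|\xi_i(t)|=O(N^{-1/2})$. In both cases we obtain
\[
Eu_2(t)\leq2a+\tfrac13+Ex_{t-1}+O(N^{-1/2}).
\]
Also $Eu_3(t)\leq pEx_{t-1}$ and $e_0=1$. Thus $Ee_t\geq\frac12-2Ex_{t-1}$ for all $t$, and $\av e\geq\frac12-2\av x$. Lemma~\ref{lem:balance} now gives $(D+1)\av x+D'\av{n_3}\geq\frac14$. By \eqref{eq:cost}, $V^\pi\geq c$.

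\emph{Regular rules with $I(3)\leq I(2)$.} Let $\bar n_3=X_3-\bar u_3\geq0$, which has the same mean as $n_3$. Consider a block of $T$ quiet periods $t-1,\ldots,t+4L+2$. We claim that $\bar n_3\geq c\kappa^2$ in one of them.

If some period is not calm, then $\bar n_3>\delta\geq\kappa^2$ in that period. Otherwise Lemma~\ref{lem:line} applies at $t,\ldots,t+L$. Put $j=t+L$. Since $|\zeta|^L\leq\delta$, both $x_{j-1}$ and $x_j$ equal $x^*+O(\delta)$. For $\eta$ small it follows that
\[
X_3(j)\geq px^*/2,\qquad X_2(j)-\bar u_2(j)\geq x^*/2 .
\]
As $X_2\leq3/a$, in period $j$ we have $1-\varphi_3\geq1-\varphi_2\geq ax^*/6$. So $\bar n_3(j)=(1-\varphi_3)X_3(j)\geq c\kappa^2$, which proves the claim.

By \eqref{eq:quiet}, each block of $T$ periods is quiet with probability at least $1/2$. Hence \eqref{eq:blocks} gives $\av{n_3}\geq c\kappa^2/T$, and \eqref{eq:cost} with $\Lambda=\kappa^{-2}$ gives $V^\pi\geq c/T$.
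\end{proof}

\begin{corollary}\label{cor:main}
Fix any $\theta\in(0,1)$.
\begin{enumerate}[a)]
\item For every $F>1$ there are costs, a rational $\alpha\in(0,1)$, a number $\beta_0<1$ and an integer $N_0$ with the following property. Whenever $N\geq N_0$, $R=\alpha N$ and $\beta_0\leq\beta<1$, the four-state machine is indexable, $K$, $G$ and $W$ are strictly increasing, and every priority rule satisfies $V^\pi\geq FV^*$.
\item Fix the costs $k=C=0$ and $\Lambda=\Lambda_0$. For every sufficiently large $N$ there is a crew size $R$ such that, for $1-1/N\leq\beta<1$, the ratio $V^\pi/V^*$ of Whittle's policy lies between two positive constant multiples of $\sqrt N/(\ln N)^{3/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\kappa$ small with $\alpha=a/(\ell+\kappa)$ rational. Set $k=C=\kappa$, $\Lambda=\kappa^{-2}$ and $\beta_0=1-\kappa^3$. Assumption~\ref{ass:regime} then holds for all large $N$, so Theorem~\ref{th:index} applies. Theorems~\ref{th:opt} and~\ref{th:all} give $V^\pi/V^*\geq c/(\kappa\ln(1/\kappa))$, which exceeds $F$ for $\kappa$ small.

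For (b), let $\kappa_N=(M\ln N/N)^{1/2}$. In the range $0\leq\kappa\leq1$, changing $R$ by one changes $\kappa$ by $O(1/N)$. So for large $N$ some $R$ gives $\kappa\in[\kappa_N,2\kappa_N]$, and Assumption~\ref{ass:regime} holds. By Theorems~\ref{th:opt} and~\ref{th:whittle}, the ratio is of exact order $1/(\kappa_N\ln(1/\kappa_N))$.
\end{proof}

\noindent\textbf{Comment}

We have not optimised the constants. The example uses slow early wear, large fleets and discount factors near one, and these requirements become more severe as $\theta$ decreases. It is therefore consistent with the numerical findings of \cite{RPD}. Theorem~\ref{th:all} concerns indices of the current state of wear. It does not cover rules that use a machine's identity or history, as the policy of Theorem~\ref{th:opt} does.

\section{Conclusions}\label{sec:conc}

We have examined how far the index approach to imperfect maintenance can be supported by performance guarantees. Identical machines, monotone wear, indexability and an increasing index do not together imply asymptotic optimality, or even a bounded loss. This holds with four states of wear and for every truncated geometric repair law, however small its probability of error. In our example, with a fixed cost for the last state, Whittle's policy loses a factor of exact order $1/(\kappa\ln(1/\kappa))$. When that state costs $\kappa^{-2}$, no other priority rule reduces the order of the loss.

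The instability comes from the inequality $P^0(2,3)P^1(3,2)>P^0(2,0)$, under which a waiting machine is more likely to create rework than to fail at once. A guarantee for index policies in this model needs hypotheses that exclude such examples, and finding natural sufficient ones is left open. In the example itself, a policy that maintains a small, preselected group of machines late keeps the cost within a constant factor of the optimum.

\end{document}
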